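\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\hr}{\widehat r}
\newcommand{\hrho}{\widehat\rho}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\kl}{kl}

\title{Diversity-Preserving Bandits with Adversarial Payoffs:\\
One Random Shift Makes the Regret Polylogarithmic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
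We study $K$--armed bandits in which arms must be drawn from a distribution in a given convex set $\cP$; the usual problem is the case of the full simplex. \citet{HGLS} obtained a $\ln^2 T$ regret for i.i.d.\ payoffs when $\cP$ is a small ball. We show that polylogarithmic regret is the generic behavior for every set $\cP$, even with adversarial payoffs. Take any sequence of payoff vectors and add to all of them the same unknown random vector, drawn once, with coordinates spread over a width $\eps$. The regret can then be kept below $K^2(\ln T)^4/\eps$, up to a universal constant. For every polytope whose vertices do not all have the same support, we determine the optimal rates: $(\ln T)^2/\eps$ for the expected regret, as with i.i.d.\ payoffs, and $(\ln T)^3/\eps$ for its positive part. For the usual $K$--armed bandits, the latter rate is $K(\ln T)^3/\eps$, up to universal constants.
\end{abstract}

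\section{Introduction}

A recommender system may have to give some exposure to all of its options, or to respect a budget at each round. \citet{Celis} modeled such requirements by asking the learner to draw its arms from distributions in a prescribed set $\cP$. The cost of learning in this model is described by two very different theories. With payoffs chosen by an adversary, the known regret bounds grow like $\sqrt T$ \citep{Chen,Eldowa24}. With i.i.d.\ payoffs, \citet{HGLS} obtained a bounded or logarithmic regret on polytopes, and a $\ln^2T$ regret on a ball in the interior of the simplex. They conjectured that the latter rate extends to sets with quadratic curvature, and they left the general case open.

\paragraph{The question.}
What is responsible for these fast rates? The available proofs use both the shape of $\cP$ and the stationarity of the payoffs. Yet the tastes of users drift, and the best option changes over time. On the other hand, the instances that force a $\sqrt T$ regret are finely tuned, and one may doubt that they are typical.

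\paragraph{The answer given here.}
Neither the shape of $\cP$ nor stationarity is needed. We let an adversary write down any sequence of payoff vectors. Each arm then receives a small random offset, which stays the same at all rounds and is not revealed to the learner. These $K$ random numbers are enough to bring the regret from $\sqrt T$ down to a power of $\ln T$, on every set $\cP$. To our knowledge, this is new even for two-armed bandits without constraints.

\subsection{The diversity-preserving setting, with arbitrary payoffs and one random shift}

Throughout, $K\ge2$, the horizon is $T\ge3$, and $\cP$ is a closed convex set of distributions over $[K]=\{1,\dots,K\}$, not reduced to a point. The letter $C$ denotes universal constants, whose values may change from line to line.

\begin{definition}
A bandit problem is an array $(\nu_{t,a})_{t\ge1,\,a\in[K]}$ of distributions over $\R$ with second moments at most $1$. We denote by $y_t\in[-1,1]^K$ the vector of their expectations at round $t$.
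\end{definition}

Dirac masses give the adversarial bandits of \citet{ACFS} with an oblivious adversary. Arrays that do not depend on $t$ give stochastic bandits. The protocol is stated in Box~A.

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textsc{Box A: Diversity-preserving bandits with time-varying payoffs}\smallskip

\textbf{Known:} the set $\cP$ and the horizon $T$. \quad \textbf{Unknown:} the bandit problem $(\nu_{t,a})$.\smallskip

\textbf{At each round} $t$, the learner chooses $p_t\in\cP$, draws $A_t\sim p_t$, and observes $A_t$ and a payoff $Y_t\sim\nu_{t,A_t}$.\smallskip

\textbf{Regret:} the random variable $\displaystyle R_t=\max_{p\in\cP}\sum_{i=1}^t\ip{p-p_i}{y_i}$.
\end{minipage}}
\end{center}

\begin{definition}
Let $\eps\in(0,1]$. An $\eps$--shifted problem is a bandit problem that depends measurably on a random vector $\mu\in\R^K$, drawn once before the game, in such a way that
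\[
y_t=x_t+\mu\qquad\text{for all }t .
\]
Here $(x_t)$ is an arbitrary deterministic sequence, and the law of each $\mu_a$ given the other coordinates of $\mu$ has a density bounded by $1/\eps$.
\end{definition}

The basic case is $\mu$ uniform on $[0,\eps]^K$. For shifted problems, expectations include the draw of $\mu$. When payoffs vary over time, $R_T$ can be negative, and $\E[R_T]$ can be small merely because good and bad runs cancel out. We therefore study both $\E[R_T]$ and the more demanding criterion $\E[R_T^+]$, where $R_T^+=\max\{R_T,0\}$.

\begin{example}[No arm stays the best]\label{ex:sweep}
Let $K=2$, and let $x_t=(1/2,0)$ if $\lfloor\log_4t\rfloor$ is even and $x_t=(0,1/2)$ otherwise. The average of $x_{i,1}-x_{i,2}$ over $i\le t$ keeps oscillating between about $-0.3$ and $0.3$. For every $\mu\in[0,1/4]^2$, the best arm in hindsight thus changes infinitely often. A shift does not create a lasting gap, and it does not bring the payoffs close to an i.i.d.\ sequence.
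\end{example}

\subsection{Overview of the results and comparison to \citet{HGLS}}

\paragraph{Upper bounds: Section~\ref{sec:UB} and Appendices~\ref{app:A}--\ref{app:B}.}
Theorem~\ref{th:UB} gives a regret of order $K^2(\ln T)^4/\eps$ for every set $\cP$ and every $\eps$--shifted problem. The bound does not depend on the geometry of $\cP$, which may have corners and flat pieces and may touch the boundary of the simplex. The strategy knows neither $\eps$ nor the law of $\mu$. It follows that almost every translate of any bounded payoff sequence can be learned with a polylogarithmic regret (Corollary~\ref{cor:ae}). For polytopes, the exponent $4$ improves to $3$, and to $2$ for the expected regret.

\paragraph{Lower bounds: Section~\ref{sec:LB} and Appendix~\ref{app:C}.}
In \citet{HGLS}, exploration has a cost when an optimal distribution ignores some arm. The same feature governs our lower bounds. As soon as some arm is ignored by one vertex of a polytope and used by another, the exponents $2$ and $3$ are optimal, and so is the dependence on $\eps$ (Theorem~\ref{th:LB}). For these polytopes, which include the simplex, the optimal dependence on $T$ is as follows.
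\begin{center}
\begin{tabular}{lcc}
\hline
 & $\E[R_T]$ & $\E[R_T^+]$\\ \hline
i.i.d.\ payoffs, one random shift & $\ln^2T$ & $\ln^2T$\\
arbitrary payoffs, one random shift & $\ln^2T$ & $\ln^3T$\\ \hline
\end{tabular}
\end{center}

\paragraph{Curved sets: Section~\ref{sec:curved}.}
With i.i.d.\ payoffs and no shift, the same strategy has a $\ln^2T$ regret whenever $\cP$ is quadratically curved at an optimal distribution with full support.

\subsection{Literature review}

\paragraph{Diversity and mediator feedback.}
Besides the works already cited, \citet{Metelli} and \citet{Eldowa23,Eldowa24} study how a learner can exploit the overlap between the distributions it may play. \citet{Eldowa24} measure this overlap by an average $\chi^2$--divergence. Our Lemma~\ref{lm:var} controls a weighted version of that quantity. Observing $A_t$ is essential for our results: for linear bandits on a sphere, the regret is of order $\sqrt T$ even with a constant mean vector drawn from a Gaussian prior \citep{RT}.

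\paragraph{Between stochastic and adversarial payoffs.}
Starting with \citet{BS}, many strategies have combined a $\sqrt T$ bound in the worst case with polylogarithmic bounds on easy problems. Easy problems are defined by a lasting gap in cumulative payoffs \citep{SS,PL} or by a self-bounding constraint \citep{ZS}. These conditions do not cover shifted problems, see Example~\ref{ex:sweep}. The closest work in terms of techniques is by \citet{AC}. We borrow from them the idea that negative regret against an arm can pay for a late detection of its recovery. We also borrow the lower-bound argument in which an arm improves during one of several geometrically growing windows.

\paragraph{Random means and smoothed analysis.}
For constant sequences $(x_t)$, our criterion is a Bayes regret, whose order for the usual bandits is $\ln^2T$ \citep{Lai}. Perturbing a worst-case input is the principle of smoothed analysis \citep{ST}. In online learning, it is usually applied with fresh randomness at each round \citep{RST,Kannan,HRS}.

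With full information, the effect of a single uniform shift follows from the stability argument of \citet{Hannan} and \citet{KV}: the leader for $x_t+\mu$ is a perturbed leader for $x_t$, with a perturbation $t\mu$. This argument does not carry over to bandits. Estimation errors then depend on $\mu$ through the sampling probabilities, and errors made while an arm was rarely played persist when it becomes competitive again.

\paragraph{Unequal regret guarantees.}
\citet{Lattimore} showed how a small regret against one arm can be traded for a larger regret against the others. Within an epoch, our strategy achieves such a trade-off with known ingredients. These are exponential weights with one learning rate per expert \citep{GSvE,BDHN}, and a variance bonus as in Exp3.P and Exp4.P \citep{ACFS,BLLRS}. What is new is the way the learning rates are set from one epoch to the next.

\section{A diversity-preserving strategy based on allowances}\label{sec:UB}

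The strategy mixes the elements of a finite set $U\subseteq\cP$ of cardinality $N$. For a polytope, $U$ is the set $\Ext(\cP)$ of vertices. In general, $U$ is a net of $\cP$. Arms that get no mass from any $u\in U$ are discarded.

Time is cut into epochs $I_j=\{2^j,\dots,2^{j+1}-1\}$, for $0\le j\le J=\lfloor\log_2T\rfloor$, the last one being stopped at $T$. At the start of an epoch, each $u\in U$ receives an \emph{allowance} $g(u)>0$, which is the regret that the strategy accepts to suffer against $u$ during the epoch. Two very different distributions cannot both have small allowances. This is quantified by
\[
\Gamma(g)=\sum_{a\in[K]}\ \max_{u,v\in U}\ \frac{\bigl(\sqrt{u_a}-\sqrt{v_a}\bigr)^2}{g(u)+g(v)}\,.
\]
An allowance is the sum of a common \emph{budget} $b_j$ and of a part of the \emph{surpluses} $S_i(u)$ left over from earlier epochs; see Box~B. The budget is well defined because $b\mapsto\Gamma(b+G_j)$ is continuous and nonincreasing.

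\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textsc{Box B: Exponential weights with allowances}\smallskip

\textbf{Inputs:} a finite set $U\subseteq\cP$ and a number $L\ge20\ln(3N)$. Let $w_k=1/(14k^2)$ for $k\ge1$.\smallskip

\textbf{For each epoch} $j=0,1,\dots$
\begin{enumerate}
\item Let $G_j(u)=\sum_{k=1}^jw_k\,S_{j-k}(u)$. Let $b_j$ be the smallest $b\ge40L$ such that $b\ge640\,L\,2^j\,\Gamma(b+G_j)$. Set $g_j(u)=b_j+G_j(u)$ and $\eta_j(u)=L/g_j(u)$.
\item At each round $t\in I_j$, play $p_t=\sum_{u\in U}q_t(u)\,u$, where $q_t$ is the distribution on $U$ given by
\[
q_t(u)\ \propto\ \eta_j(u)\exp\Bigl(\eta_j(u)\sum_{i\in I_j,\ i<t}\bigl(\hr_i(u)+10\,e_i(u)\bigr)\Bigr).
\]
Then let $\hr_t(u)$ be the projection of $\bigl(u_{A_t}/p_{t,A_t}-1\bigr)Y_t$ onto $\bigl[-1/\eta_j(u),\,1/\eta_j(u)\bigr]$, and let
\[
e_t(u)=\sum_a\min\Bigl\{|u_a-p_{t,a}|,\ \eta_j(u)\frac{(u_a-p_{t,a})^2}{p_{t,a}}\Bigr\}.
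\]
\item Set $S_j(u)=\max\bigl\{g_j(u)-\sum_{t\in I_j}\hr_t(u),\ g_j(u)/2\bigr\}$.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{theorem}\label{th:UB}
For each bound below, there are inputs $U$ and $L$, depending only on $\cP$ and $T$, with which the strategy of Box~B satisfies the bound for all $\eps\in(0,1]$ and all $\eps$--shifted problems.
\begin{itemize}
\item[(i)] For every closed convex set $\cP$,
\[
\E\Bigl[\max_{t\le T}R_t^+\Bigr]\le C\,K^2\,\frac{\ln^4T}{\eps}\,.
\]
\item[(ii)] Let $\cP$ be a polytope with $N$ vertices, let $\tau$ be the smallest positive component of a vertex, and let $\Lambda=\ln(1+1/\tau)$. Then
\[
\E\Bigl[\max_{t\le T}R_t^+\Bigr]\le C\,K\Lambda\ln(NT)\,\frac{\ln^2T}{\eps}\,.
\]
\item[(iii)] For a polytope, with the same notation,
\[
\E[R_T]\le C\,K\min\bigl\{N^2\ln N,\ \Lambda\ln(N\ln T)\bigr\}\,\frac{\ln^2T}{\eps}\,.
\]
\end{itemize}
\end{theorem}

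The theorem also has a consequence for individual sequences.

\begin{corollary}\label{cor:ae}
For every $\cP$, there is a strategy that does not use the horizon and has the following property. For every sequence $(x_t)$ in $[0,1/2]^K$ and Lebesgue-almost every $\mu\in[0,1/2]^K$, its regret against the payoffs $x_t+\mu$ almost surely satisfies $R_T^+=O\bigl((\ln T)^4(\ln\ln T)^2\bigr)$.
\end{corollary}

Both results are proved in Appendix~\ref{app:B}. They rest on a bound for a fixed bandit problem, proved in Appendix~\ref{app:A}. To state it, let $w_0=0$ and let $\kappa=\sum_{m\ge0}w^{*m}$ be the sum of the convolution powers of $w$. Thus $\kappa_0=1$, and we will see that $0\le\kappa_k\le2w_k$ for $k\ge1$. For $j<J$, $z\in\R^K$ and $u\in U$, define
\[
Z_j=\sum_{k=0}^j\kappa_k\sum_{t\in I_{j-k}}y_t\,,\qquad
\Delta_z(u)=\max_{v\in U}\ip{v-u}{z}\,,\qquad
R_t^U=\max_{v\in U}\sum_{i=1}^t\ip{v-p_i}{y_i}\,.
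\]

\begin{proposition}\label{prop:path}
For every bandit problem, with probability at least $1-(J+1)e^{-L/20}$,
\[
\max_{t\le T}R_t^U\le C\,K+C\sum_{j=0}^{J-1}\Bigl(L+\min\bigl\{L\,2^j\,\Gamma(1+\Delta_{Z_j}),\ \sqrt{KL\,2^j}\bigr\}\Bigr).
\]
\end{proposition}

\paragraph{What the proposition says.}
The bound involves the payoffs only through the $J$ vectors $Z_j$. These are fixed linear combinations of the $y_t$ and do not depend on what the learner did. Ties and changes of leader at other times cost nothing. This matters because, as in Example~\ref{ex:sweep}, no shift can prevent ties at all times. The second term in the minimum shows that the strategy also keeps a worst-case bound of order $\sqrt{KLT}+L\ln T+K$.

\paragraph{Intuition of the proof.}
There are three ideas.

First, the bonus $10\,e_t(u)$ is five times larger than what is needed to cover the estimation error, and it is not deducted from the surplus. As a result, the surplus of an epoch is known up to a \emph{relative} error of $1/5$.

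Second, a true surplus is an affine function of $u$, and a nonnegative affine function dominates the suboptimality gaps of its linear part. Allowances that remain nonnegative are therefore automatically large where the gaps are large. The difficulty is that a surplus may shrink while old errors remain. We handle this through the weights $w_k$, which satisfy $w*w\le w/2$, so that old errors fade as fast as old surpluses. Geometric weights do not have this property.

Third, the mass that an optimal distribution puts on arm $a$ is a nondecreasing function of the payoff of that arm. Its logarithm, truncated at $1/T$, thus has a total variation of order $\ln T$, whatever the set $\cP$. A maximal inequality turns this fact into a bound on $\E[\Gamma(1+\Delta_{Z_j})]$. It replaces the curvature assumption of \citet{HGLS}.

\section{Lower bounds / Optimal rates for polytopes}\label{sec:LB}

\begin{theorem}\label{th:LB}
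Let $\cP$ be a polytope whose vertices do not all have the same support. There is $c_\cP>0$ such that the following holds for all $\eps\le1/8$ and all $T\ge T_0(\cP,\eps)$. Let $\mu$ be uniform on $[0,\eps]^K$, and let the payoffs be Bernoulli with means $x_t+\mu$. Then every strategy satisfies
\[
\sup_{(x_t)\ \mathrm{constant}}\E[R_T]\ge c_\cP\,\frac{\ln^2T}{\eps}
\qquad\text{and}\qquad
\sup_{(x_t)}\ \E[R_T^+]\ge c_\cP\,\frac{\ln^3T}{\eps}\,.
\]
When $\cP$ is the simplex, one may take $c_\cP=K/C$.
\end{theorem}

The proof is in Appendix~\ref{app:C}. On the simplex, the first bound is a version of the result of \citet{Lai}. The second bound only uses sequences $(x_t)$ with at most one change. Together with Theorem~\ref{th:UB}, these bounds identify the optimal rates.

\begin{corollary}
Let $\cP$, $\eps$ and $T$ be as in Theorem~\ref{th:LB}. With infima over strategies and suprema over $\eps$--shifted problems, and up to factors depending only on $\cP$,
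\[
\inf\sup\ \E[R_T]\asymp\frac{\ln^2T}{\eps}
\qquad\text{and}\qquad
\inf\sup\ \E[R_T^+]\asymp\frac{\ln^3T}{\eps}\,.
\]
For the usual $K$--armed bandits, when in addition $T\ge K$, the second quantity is $K(\ln T)^3/\eps$ up to universal factors.
\end{corollary}

The two rates are obtained with different values of $L$, and this cannot be avoided. Appendix~\ref{app:C} shows that a strategy with a polylogarithmic $\E[R_T^+]$ on all shifted problems has an expected regret of order at least $(\ln T)^3/\eps$ on a constant sequence.

\section{Example of a curved set $\cP$, without a shift}\label{sec:curved}

Suppose that $y_t=y$ for all $t$, and that for some $p^\star\in\cP$ and $\alpha>0$,
\begin{equation}\label{eq:curv}
\forall p\in\cP,\qquad \ip{p^\star-p}{y}\ge\alpha\sum_a\bigl(\sqrt{p_a}-\sqrt{p^\star_a}\bigr)^2 .
\end{equation}
This holds whenever $p^\star$ has full support and the left-hand side is at least a positive multiple of $\|p-p^\star\|_2^2$. In particular, it holds for the ball of \citet{HGLS} when the coordinates of $y$ are not all equal.

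Take the inputs used for Theorem~\ref{th:UB}(i): a $1/T$--net $U$ of $\cP$ in $\ell_1$--norm, and $L=20\ln(3NT^2)\le CK\ln T$. Here $Z_j=W_j\,y$ with $2^j\le W_j\le T$, so that $1+\Delta_{Z_j}(u)\ge2^j\ip{p^\star-u}{y}$. By~\eqref{eq:curv} and the triangle inequality, $2^j\,\Gamma(1+\Delta_{Z_j})\le2K/\alpha$. Proposition~\ref{prop:path} then gives
\[
\E[R_T]\le C\,K\,(1+K/\alpha)\ln^2T .
\]
This is the rate that \citet{HGLS} conjectured for quadratically curved sets. It is obtained here with a different strategy and under a known bound on the second moments.

\section{Conclusion and limitations}

One random offset per arm makes the regret polylogarithmic, for all payoff sequences and all diversity-preserving sets. On the polytopes of Theorem~\ref{th:LB}, replacing i.i.d.\ payoffs by arbitrary ones does not change the order of the expected regret, and it costs exactly one logarithmic factor for the positive part.

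Several points remain open. For general sets, one factor $\ln T$ separates Theorem~\ref{th:UB}(i) from Theorem~\ref{th:LB}, and the net makes the strategy exponentially costly in $K$. (On a polytope, a round costs $O(NK)$ operations.) For the expected regret on the simplex, the bound that is almost linear in $K$ exceeds the lower bound by a factor $\ln(K\ln T)$. We give no lower bound for sets inside the interior of the simplex, where faster rates may be possible, and our lower bounds use Bernoulli rather than deterministic payoffs. Finally, the sequence $(x_t)$ must not depend on $\mu$, since an adversary who knows the shift can cancel it.

\appendix

\section{Proof of Proposition~\ref{prop:path}: Analysis for a fixed bandit problem}\label{app:A}

We first study one epoch. We then bound the regret by the budgets, and the budgets by the gaps. We write $r_t(u)=\ip{u-p_t}{y_t}\in[-2,2]$, and we denote by $\E_t$ the expectation given the first $t-1$ rounds. Since the $\hr_t(u)$ are truncated, all allowances and surpluses are bounded by deterministic constants.

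\subsection{One epoch}

The first lemma explains the definition of $\Gamma$. Let $\chi^2(u,p)=\sum_a(u_a-p_a)^2/p_a$.

\begin{lemma}\label{lm:var}
Let $g:U\to[b,+\infty)$, where $b>0$. Let $q$ be a distribution on $U$ with full support, and let $p=\sum_uq(u)\,u$ and $\bar g=\sum_uq(u)\,g(u)$. Then
\[
\sum_{u\in U}q(u)\,\frac{\chi^2(u,p)}{g(u)}\le\frac{8\,\Gamma(g)\,\bar g}{b}\,.
\]
\end{lemma}

\begin{proof}
Let $M_a$ be the term of index $a$ in $\Gamma(g)$. The map $x\mapsto(\sqrt{u_a}-\sqrt x)^2$ is convex, so that
\[
\bigl(\sqrt{u_a}-\sqrt{p_a}\bigr)^2\le\sum_vq(v)\bigl(\sqrt{u_a}-\sqrt{v_a}\bigr)^2\le M_a\bigl(g(u)+\bar g\bigr)\le2M_a\,g(u)\,\frac{\bar g}{b}\,.
\]
Multiplying by $(\sqrt{u_a}+\sqrt{p_a})^2\le2(u_a+p_a)$, we get
\[
\frac{(u_a-p_a)^2}{p_a\,g(u)}\le4M_a\,\frac{\bar g}{b}\,\frac{u_a+p_a}{p_a}\,.
\]
The last fraction has mean $2$ under $q$. It remains to sum over $a$.
\end{proof}

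\begin{lemma}\label{lm:epoch}
For each epoch $j$, there is a random variable $\theta_j\ge0$ such that, conditionally on the earlier epochs,
\begin{equation}\label{eq:tail}
\forall x\ge0,\qquad\P\{\theta_j>1/20+x/L\}\le e^{-x},
\end{equation}
and such that the following holds for all $u\in U$ and all initial segments $I$ of the epoch. With $g=g_j(u)$, $\rho=\sum_{t\in I}r_t(u)$, $\hrho=\sum_{t\in I}\hr_t(u)$ and $V=\sum_{t\in I}e_t(u)$,
\begin{equation}\label{eq:two}
\hrho+10V\le(1/4+\theta_j)\,g\qquad\text{and}\qquad|\hrho-\rho|\le2V+\theta_j\,g\,.
\end{equation}
\end{lemma}

\begin{proof}
We drop the index $j$, and the argument $u$ when it is clear. Note that $\eta\le1/40$ and that $e_t\le\min\{2,\ \eta\,\chi^2(u,p_t)\}$.

\emph{Step 1: Exponential moments.}
Let $X=(u_{A_t}/p_{t,A_t}-1)Y_t$, so that $\E_t[X]=r_t$. Both $|X-\hr_t|$ and $\eta\,\hr_t^{\,2}$ are at most $\min\{|X|,\eta X^2\}$. The payoffs have first absolute moments and second moments at most $1$. Conditioning on $A_t$ therefore gives $\E_t\bigl[\min\{|X|,\eta X^2\}\bigr]\le e_t$. As $\exp(z)\le1+z+z^2$ for $|z|\le1$, we obtain
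\begin{equation}\label{eq:mgf}
\E_t\bigl[\exp(\pm\eta\,\hr_t)\bigr]\le1\pm\eta\,r_t+2\eta\,e_t\,.
\end{equation}
Hence the $2N$ processes $\exp\bigl(\pm\eta(\hrho-\rho)-2\eta V\bigr)$, indexed by the segment $I$, are supermartingales started at $1$.

\emph{Step 2: The potential.}
Let $\phi_t(u)$ be the exponential factor in the definition of $q_t(u)$. Let $\Phi_t=\sum_u\phi_t(u)$ and $\Psi_t=\sum_u\eta(u)\phi_t(u)$. Since $10\eta e_t\le1/2$, we have $\exp(10\eta e_t)\le1+13\eta e_t$. The right-hand side of~\eqref{eq:mgf} is at most $1.15$, so that
\[
\E_t[\phi_{t+1}]\le\phi_t\,(1+\eta\,r_t+20\,\eta\,e_t)\,.
\]
We sum over $u$, using $\eta(u)\phi_t(u)=\Psi_t\,q_t(u)$. The definition of $p_t$ gives $\sum_uq_t(u)\,r_t(u)=0$. Moreover, $\Phi_t=\Psi_t\,\bar g/L$, where $\bar g=\sum_uq_t(u)\,g(u)$. By Lemma~\ref{lm:var} and the choice of $b$,
\[
\E_t[\Phi_{t+1}]\le\Phi_t+20\,L\,\Psi_t\sum_uq_t(u)\frac{\chi^2(u,p_t)}{g(u)}
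\le\Phi_t\Bigl(1+\frac{160\,L^2\,\Gamma(g)}{b}\Bigr)\le\Phi_t\Bigl(1+\frac{L}{4\cdot2^j}\Bigr).
\]
Thus $\exp\bigl(-L|I|/(4\cdot2^j)\bigr)\sum_u\exp\bigl(\eta(\hrho+10V)\bigr)$ is a supermartingale started at $N$.

\emph{Step 3: Conclusion.}
The sum of these $2N+1$ positive supermartingales starts at $3N$. Define $\theta_j$ by letting $\exp(L\theta_j)$ be the maximum of this sum over the epoch, initial value included. Ville's maximal inequality and $\ln(3N)\le L/20$ give~\eqref{eq:tail}. Each term of the sum is at most $\exp(L\theta_j)$. Taking logarithms and dividing by $\eta=L/g$ gives~\eqref{eq:two}.
\end{proof}

Since $L\ge20$, it follows from~\eqref{eq:tail} that, conditionally on the earlier epochs, $\E[\theta_j]\le1/10$ and $\E[(1+\theta_j)^2]\le C$. It also follows that the event
\[
\cG=\{\theta_j\le1/10\ \text{ for all }j\le J\}
\]
has probability at least $1-(J+1)e^{-L/20}$.

\begin{lemma}\label{lm:conseq}
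With the notation of Lemma~\ref{lm:epoch}, let $\theta=\theta_j$ and $S=\max\{g-\hrho,\ g/2\}$. Then:
\begin{itemize}
\item[(a)] $\rho\le(1+2\theta)\,g-4S/5$;
\item[(b)] $|\rho|\le5(1+\theta)\,S$;
\item[(c)] if $\theta\le1/10$, then $|S-g+\rho|\le S/5$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By~\eqref{eq:two}, $\rho\le\hrho+2V+\theta g\le4\hrho/5+(1/20+6\theta/5)\,g$. For both possible values of $S$, we have $\hrho\le g-S+\theta g$. Substituting this bound gives the claim.

(b) We have $g\le2S$ and $g-S\le\hrho\le(1/4+\theta)g$. Hence $|\hrho|\le(1+2\theta)S$ and $10V\le\theta g+S\le(1+2\theta)S$. We conclude with $|\rho|\le|\hrho|+2V+\theta g$.

(c) Here $g-\hrho\ge g/2+10V$, so that $S=g-\hrho$. Thus $|S-g+\rho|=|\rho-\hrho|\le2V+g/10\le S/5$.
\end{proof}

\subsection{The regret is bounded by the budgets}

Let $t\in I_\ell$. We apply Lemma~\ref{lm:conseq}(a) to the epochs $j<\ell$ and to the part of epoch $\ell$ up to round $t$:
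\begin{equation}\label{eq:sum}
\sum_{i=1}^tr_i(u)\le\sum_{j\le\ell}(1+2\theta_j)\,g_j(u)-\frac45\sum_{j<\ell}S_j(u)\,.
\end{equation}
As $\sum_kw_k\le1/8$, we also have $\sum_{j\le\ell}g_j(u)\le\sum_{j\le\ell}b_j+\frac18\sum_{j<\ell}S_j(u)$. On $\cG$, the factors $1+2\theta_j$ are at most $2$. The same bound holds for their conditional expectations, and $g_j$ is determined by the earlier epochs. Since the maximizer $u$ in $R_T^U$ can be taken deterministic, \eqref{eq:sum} yields
\begin{equation}\label{eq:budgets}
\max_{t\le T}R_t^U\le2\sum_{j=0}^Jb_j\quad\text{on }\cG,
\qquad\text{and}\qquad
\E\bigl[R_T^U\bigr]\le2\,\E\Bigl[\sum_{j=0}^Jb_j\Bigr].
\end{equation}

\subsection{The budgets are bounded by the gaps}

\paragraph{Step 1: Bounds that always hold.}
The map $\Gamma$ is nonincreasing and satisfies $\Gamma(cg)=\Gamma(g)/c$ for $c>0$. Since $G_{j+1}\ge S_j/14$, the minimality of the budgets gives
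\begin{equation}\label{eq:b}
b_{j+1}\le40L+1280\,L\,2^j\,\Gamma(40L+S_j/14)\,.
\end{equation}
Since $\Gamma(b+G_j)\le K/(2b)$, we also have $b_0\le40L+8K$, and $b_j\le40L+\sqrt{320\,KL\,2^j}$ for all $j$.

\paragraph{Step 2: The weights.}
For $0<i<k$, we have $1/(i(k-i))=\bigl(1/i+1/(k-i)\bigr)/k$. Therefore,
\[
(w*w)_k\le\frac{2}{14^2k^2}\sum_{i=1}^{k-1}\Bigl(\frac1{i^2}+\frac1{(k-i)^2}\Bigr)\le\frac{7}{14^2k^2}=\frac{w_k}{2}\,.
\]
By induction, $w^{*m}\le2^{1-m}w$ for $m\ge1$. Hence $\kappa_k\le2w_k$ for $k\ge1$.

\paragraph{Step 3 (core step): Surpluses dominate gaps.}
We work on $\cG$ and fix $j<J$ and $u\in U$. Let $\rho_i=\sum_{t\in I_i}r_t(u)$. By Lemma~\ref{lm:conseq}(c), for all $i\le j$,
\[
S_i=(w*S)_i+b_i-\rho_i+\xi_i\,,\qquad\text{where}\quad|\xi_i|\le S_i/5\,.
\]
The solution of this renewal equation is $S=\kappa*(b-\rho+\xi)$. In particular,
\[
S_j(u)=H(u)+(\kappa*\xi)_j\,,\qquad\text{where}\quad H(u)=\sum_{k=0}^j\kappa_k\,(b_{j-k}-\rho_{j-k})\,.
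\]
By Step 2 and by $G_j\le g_j\le2S_j$, the accumulated error satisfies
\[
\bigl|(\kappa*\xi)_j\bigr|\le\frac{S_j(u)+2G_j(u)}{5}\le S_j(u)\,.
\]
Thus $0\le H(u)\le2S_j(u)$ for all $u\in U$. Now, $H(u)+\ip{u}{Z_j}$ does not depend on $u$. Consequently,
\[
\Delta_{Z_j}(u)=H(u)-\min_{v\in U}H(v)\le2S_j(u)\,,
\]
and therefore
\begin{equation}\label{eq:onG}
\Gamma(40L+S_j/14)\le28\,\Gamma(1+\Delta_{Z_j})\qquad\text{on }\cG .
\end{equation}
Proposition~\ref{prop:path} follows from~\eqref{eq:budgets}, Step 1, and~\eqref{eq:onG}. \qed

\section{Proof of Theorem~\ref{th:UB}: Averaging over the shift}\label{app:B}

All results of Appendix~\ref{app:A} hold conditionally on $\mu$.

\subsection{Every set is curved on average}

\begin{lemma}\label{lm:shift}
Let $\tau\in(0,1]$ and $\Lambda=\ln(1+1/\tau)$. Let $\tau'=\tau$ if some element of $U$ has a component in $(0,\tau)$, and let $\tau'=0$ otherwise. For every $\eps$--shifted problem and every $j<J$,
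\[
2^j\,\E\bigl[\Gamma(1+\Delta_{Z_j})\bigr]\le2K\tau'\,2^j+C\,\frac{K\Lambda\,(j+1)}{\eps}\,.
\]
\end{lemma}

\begin{proof}
Let $M_a(z)\le1$ be the term of index $a$ in $\Gamma(1+\Delta_z)$. We fix all coordinates of $z$ except $z_a=x$.

\emph{Step 1: A maximal function.}
The function $h(x)=\max_{u\in U}\ip{u}{z}$ is convex and piecewise affine. Its right derivative $f$ is nondecreasing and takes its values in $\{u_a:u\in U\}$. Thus $F=\ln(f+\tau)$ is nondecreasing, and the measure $\mathrm dF$ has mass at most $\Lambda$. Let
\[
m(x)=\sup_{d\ne0}\frac{|F(x+d)-F(x)|}{|d|}\,.
\]
By the Hardy--Littlewood weak-type inequality for the measure $\mathrm dF$, the set $\{m>\lambda\}$ has Lebesgue measure at most $C\Lambda/\lambda$, for all $\lambda>0$.

\emph{Step 2: A pointwise bound.}
Let $u\in U$ and $d>0$. We have $h(x\pm d)\ge h(x)-\Delta_z(u)\pm d\,u_a$. By convexity, $h(x+d)-h(x)\le d\,f(x+d)$ and $h(x)-h(x-d)\ge d\,f(x-d)$. Hence
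\[
f(x-d)-\Delta_z(u)/d\ \le\ u_a\ \le\ f(x+d)+\Delta_z(u)/d\,.
\]
Assume that $m(x)$ is finite, and let $m'>m(x)$. If $d\le1/m'$, then
\[
|f(x\pm d)-f(x)|\le\bigl(f(x)+\tau\bigr)\bigl(\exp(m'd)-1\bigr)\le2\bigl(f(x)+\tau\bigr)m'd\,.
\]
Let $D=|u_a-f(x)|$. If $D>0$, the choice $d=D/\bigl(4m'(f(x)+\tau+D)\bigr)$ gives $D\le D/2+\Delta_z(u)/d$. Letting $m'$ decrease to $m(x)$, we obtain in all cases
\[
D^2\le8\,m(x)\,\bigl(f(x)+\tau+D\bigr)\,\Delta_z(u)\,.
\]
Let $\beta=\max\{u_a,f(x)\}$. If $\beta\ge\tau$, then $f(x)+\tau+D\le3\beta$, and so
\[
\bigl(\sqrt{u_a}-\sqrt{f(x)}\bigr)^2\le D^2/\beta\le24\,m(x)\,\Delta_z(u)\,.
\]
If $\beta<\tau$, then the left-hand side is at most $\tau'$. Therefore, for all $u,v\in U$,
\[
\bigl(\sqrt{u_a}-\sqrt{v_a}\bigr)^2\le48\,m(x)\bigl(\Delta_z(u)+\Delta_z(v)\bigr)+4\tau' .
\]
This proves that $M_a(z)\le2\tau'+\min\{1,\,48\,m(x)\}$, which is also true when $m(x)$ is infinite.

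\emph{Step 3: Integration.}
The vector $Z_j$ is the sum of a deterministic vector and of $W_j\,\mu$, where $W_j=\sum_{k\le j}\kappa_k2^{j-k}\ge2^j$. Given its other coordinates, its coordinate $a$ thus has a density at most $1/(\eps2^j)$. By Step 1, with $\alpha=C\Lambda/(\eps2^j)\ge2^{-j}$,
\[
\E\bigl[M_a(Z_j)\bigr]\le2\tau'+\int_0^1\min\{1,\alpha/\lambda\}\,\mathrm d\lambda\le2\tau'+\alpha\,(1+j\ln2)\,.
\]
We conclude by summing over $a$.
\end{proof}

\subsection{Proof of (i) and (ii)}

We take $L=20\ln(3NT^2)$. The event $\cG$ then fails with probability at most $1/T$, and $R_t^U\le2T$ always holds. Proposition~\ref{prop:path} and Lemma~\ref{lm:shift} give
\[
\E\Bigl[\max_{t\le T}\bigl(R^U_t\bigr)^+\Bigr]\le C\,KL\Bigl(\tau'T+\Lambda\,\frac{\ln^2T}{\eps}\Bigr).
\]
For (ii), we take $U=\Ext(\cP)$ and $\tau$ as in the statement. Then $R_t=R_t^U$ and $\tau'=0$.

For (i), let $U$ be a maximal $1/T$--separated subset of $\cP$ in $\ell_1$--norm. A volume comparison gives $N\le(2T+1)^K$, so that $L\le CK\ln T$. The set $U$ is a $1/T$--net, so that $R_t\le R_t^U+1$. We conclude by taking $\tau=1/T$. \qed

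\subsection{Proof of (iii)}

We take $U=\Ext(\cP)$. The value of $L$ is now too small for the complement of $\cG$ to be neglected, and we need a bound on the budgets that always holds. For $u\ne v$ in $U$ and $j<J$, let
\[
D_j(u,v)=\Bigl|\sum_{t\in I_j}\ip{u-v}{y_t}\Bigr|\le2^{j+1}
\qquad\text{and}\qquad
\Pi_j=\sum_{u\ne v}\frac{\|u-v\|_1}{1+D_j(u,v)}\,.
\]
As $\ip{u-v}{y_t}=r_t(u)-r_t(v)$, Lemma~\ref{lm:conseq}(b) gives $D_j(u,v)\le5(1+\theta_j)\bigl(S_j(u)+S_j(v)\bigr)$. We bound the maxima in $\Gamma$ by sums and use $(\sqrt{u_a}-\sqrt{v_a})^2\le|u_a-v_a|$, to get
\begin{equation}\label{eq:pairs}
\Gamma(40L+S_j/14)\le70\,(1+\theta_j)\,\Pi_j\,.
\end{equation}
The variable $\Pi_j$ is a function of $\mu$. The sum defining $D_j(u,v)$ has a density at most $1/\bigl(\eps2^j\|u-v\|_\infty\bigr)$, as is seen by conditioning on all coordinates of $\mu$ except one where $|u_a-v_a|$ is largest. Hence
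\[
2^j\,\E[\Pi_j]\le\sum_{u\ne v}\frac{\|u-v\|_1}{\|u-v\|_\infty}\,\frac{2\ln(1+2^{j+1})}{\eps}\le C\,KN^2\,\frac{\ln T}{\eps}\,.
\]

First take $L=20\ln(3N)$. Since $\E[\theta_j\mid\mu]\le1/10$, the inequalities \eqref{eq:budgets}, \eqref{eq:b} and~\eqref{eq:pairs} give $\E[R_T]\le C\,KN^2L\,(\ln T)^2/\eps$.

Now take $L=20\ln\bigl(3N^4(J+1)\bigr)$, so that $\P(\cG^c\mid\mu)\le N^{-4}$. By the Cauchy--Schwarz inequality, $\E\bigl[(1+\theta_j)\mathbf 1_{\cG^c}\mid\mu\bigr]\le C/N^2$. We use~\eqref{eq:onG} and Lemma~\ref{lm:shift} on $\cG$, and~\eqref{eq:pairs} on $\cG^c$. This gives $\E[b_{j+1}]\le C\,KL\Lambda(\ln T)/\eps$, and so $\E[R_T]\le C\,KL\Lambda(\ln T)^2/\eps$ by~\eqref{eq:budgets}.

The better of the two choices of $L$ proves (iii). \qed

\subsection{Proof of Corollary~\ref{cor:ae}}

We run the strategy of (i) afresh on consecutive blocks of lengths $2^{2^m}$, for $m\ge1$. Let $Q_m$ be the largest positive part of the regret within block $m$. If $\mu$ is uniform on $[0,1/2]^K$, then each block is a $1/2$--shifted problem, and $\E[Q_m]\le CK^2\,16^m$. Hence $\sum_mQ_m/(m^216^m)$ is almost surely finite. By Fubini's theorem, this remains true for almost every fixed $\mu$. If $T$ lies in block $m\ge2$, then $R_T^+\le Q_1+\dots+Q_m=O(m^216^m)$, while $2^{m-1}\le\log_2T$. \qed

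\section{Proof of Theorem~\ref{th:LB}: Lower bounds}\label{app:C}

Let $U=\Ext(\cP)$, let $\tau$ be the smallest positive component of a vertex, and let $h(z)=\max_{u\in U}\ip uz$. We fix an arm $a$ that is ignored by some vertex and used by another, and we denote by $\mathbf e_a$ the corresponding basis vector. In the \emph{reference problem}, all coordinates of all the $x_t$ equal $1/4$. We denote by $y=x_1+\mu$ its mean vector. Below, ``large $T$'' refers to a threshold that depends only on $\cP$ and $\eps$.

\paragraph{Step 1: The distance of arm $a$ to optimality.}
Define
\[
\vartheta(z)=\min_{v\in U:\,v_a>0}\ \frac1{v_a}\Bigl(\max_{u\in U:\,u_a=0}\ip uz-\sum_{k\ne a}v_kz_k\Bigr)
\qquad\text{and}\qquad
\gamma=\vartheta(y)-y_a\,.
\]
The function $\vartheta$ does not depend on $z_a$. When $z_a=\vartheta(z)$, the maximum $h(z)$ is attained both by a vertex that ignores $a$ and by a vertex that uses it. Hence, if $\gamma>0$, then $h(y+\gamma\mathbf e_a)=h(y)$, and
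\begin{equation}\label{eq:gamma}
h(y)-\ip py\ge\gamma\,p_a\quad\text{for all }p\in\cP,
\qquad
h(y+d\,\mathbf e_a)\ge h(y)+\tau(d-\gamma)\quad\text{for all }d\ge\gamma .
\end{equation}

The function $\vartheta$ is continuous and positively homogeneous, and it commutes with the addition of a constant to all coordinates. In particular, $\gamma=\vartheta(\mu)-\mu_a$. The probability $\pi=\P\{\eps/4\le\vartheta(\mu)\le\eps\}$ does not depend on $\eps$. It is positive because $\vartheta$ equals $\eps/2$ at the center of the cube $[0,\eps]^K$.

Let $\mathcal D$ be the set of powers of $2$ in $[T^{-1/10},\,\eps/8]$. It has at least $(\ln T)/10$ elements for large $T$. The events $B_\delta=\{\delta<\gamma\le2\delta\}$, for $\delta\in\mathcal D$, are disjoint, and $\P(B_\delta)\ge\pi\delta/\eps$.

\paragraph{Step 2: Windows and alternative problems.}
For the first bound of the theorem, we use the single window $(t,t']=(0,T]$. For the second bound, let $D=1+\lceil4/\tau\rceil$ and use all windows $(t,t']=(D^i,D^{i+1}]$ such that $\sqrt T\le t$ and $t'\le T$. For large $T$, there are at least $(\ln T)/(3\ln D)$ of them.

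Given a window and $\delta\in\mathcal D$, let
\[
m=\frac{\ln T}{3600\,\delta^2}\qquad\text{and}\qquad F=\Bigl\{\sum_{i=t+1}^{t'}p_{i,a}\le m\Bigr\}.
\]
For large $T$, we have $m\le\sqrt T/2$. The \emph{alternative problem} is obtained by adding $4\delta$ to $x_{i,a}$ for all $i>t$. This sequence does not depend on $\mu$, and all means remain in $[1/4,1/2]$. We write $\P'$ and $\E'$ for the alternative problem, and $y'=y+4\delta\,\mathbf e_a$.

\paragraph{Step 3: Exploring too little in a window is costly.}
Assume that $\P(F\mid B_\delta)\ge1/2$. Let $\zeta$ be the first round of the window at which the partial sum of the $p_{i,a}$ exceeds $m$, with $\zeta=t'$ if there is none. The event $F$ is determined by the history up to round $\zeta$.

Consider the laws of $\mu$ and of this history, internal randomization included, under $\P(\,\cdot\mid B_\delta)$ and $\P'(\,\cdot\mid B_\delta)$. Let $\kl$ denote the Kullback--Leibler divergence between Bernoulli distributions. By the chain rule, the divergence between the two laws is
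\[
\E\Bigl[\,\sum_{i=t+1}^{\zeta}p_{i,a}\,\kl(y_a,y'_a)\Bigm|B_\delta\Bigr]\le90\,\delta^2(m+1)\le\frac{\ln T}{40}+1\,,
\]
where we used $\kl(y_a,y_a')\le(4\delta)^2/\bigl(y'_a(1-y'_a)\bigr)$. We apply the data-processing inequality to $F$, together with $\kl(\alpha,\beta)\ge\alpha\ln(1/\beta)-\ln2$; see \citet{GMS}. This gives
\[
\P'(F\mid B_\delta)\ge T^{-1/20}/30\,.
\]

We now bound the regret in the alternative problem on $B_\delta\cap F$. Let $v$ be an optimal vertex for $y'$. At rounds $i\le t$, we have $\ip{v-p_i}{y}\ge h(y')-4\delta-h(y)\ge-4\delta$. At rounds $i>t$, the quantity $\ip{v-p_i}{y'}$ is nonnegative, and by~\eqref{eq:gamma},
\[
\ip{v-p_i}{y'}\ge h(y')-h(y)-4\delta\,p_{i,a}\ge2\tau\delta-4\delta\,p_{i,a}\,.
\]
For both kinds of windows and for large $T$, we thus have, on $B_\delta\cap F$,
\[
R_T\ge\delta\bigl(2\tau(t'-t)-4t-4m\bigr)\ge\delta\sqrt T\,.
\]
Therefore,
\[
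\E'[R_T^+]\ge\frac{\pi\delta}{\eps}\cdot\frac{T^{-1/20}}{30}\cdot\delta\sqrt T\ge\frac{\pi\,T^{1/4}}{30\,\eps}\,,
\]
which exceeds the claimed bounds for large $T$. For the window $(0,T]$, the alternative sequence is constant, so that $R_T=R_T^+$ and the same bound holds for $\E'[R_T]$.

\paragraph{Step 4: Exploring in all windows is costly.}
It remains to treat the case where $\P(F\mid B_\delta)<1/2$ for all $\delta\in\mathcal D$ and all windows under consideration. Let $n$ be the number of these windows. In the reference problem, \eqref{eq:gamma} gives $R_T\ge\max\{\gamma,0\}\sum_{i\le T}p_{i,a}$. The events $B_\delta$ are disjoint, and so are the windows. Hence
\[
\E[R_T]\ge n\sum_{\delta\in\mathcal D}\frac{\pi\delta}{\eps}\cdot\frac12\cdot\delta\cdot\frac{\ln T}{3600\,\delta^2}\ \ge\ \frac{\pi\,n\,\ln^2T}{72\,000\,\eps}\,.
\]
The values $n=1$ and $n\ge(\ln T)/(3\ln D)$ give the two bounds.

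When $\cP$ is the simplex, the argument applies to every arm $a$, with $\tau=1$, $D=5$, $\vartheta(z)=\max_{k\ne a}z_k$ and $\pi\ge3/4$. Either Step 3 applies to some arm, or Step 4 applies to all of them. In the latter case, the regret in the reference problem equals $\sum_a(\max_k\mu_k-\mu_a)\sum_{i\le T}p_{i,a}$, so that the $K$ lower bounds add up. This gives $c_\cP=K/C$. \qed

\end{document}
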